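\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Orb}{\mathcal{O}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Spectral Limits of Conditioning in Sz\'asz's and Ky Fan's Determinant Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ky Fan (1955) and, more generally, Jakhar, Kurri, Chillara, and Prabhakaran (2026) sharpened the determinant bounds of Hadamard and Sz\'asz by conditioning on a set of indices. Their results show that conditioning helps, but not by how much. We ask what the best conditioning set of size $q$ can guarantee for an $n\times n$ positive definite matrix with given eigenvalues.

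Let $E_j$ be the $j$-th elementary symmetric mean of the eigenvalues. We prove that some conditioning set always makes the conditional Sz\'asz bound with $k$-element subsets at most $E_q(E_{q+k}/E_q)^{(n-q)/k}$, the bound supplied by Newton's inequalities. For every spectrum, this is sharp up to a factor $e^{o(n)}$ when $q\ge1$ and $\sqrt q\ln n\ll k\le(n-q)/2$. For bounded condition number, we prove a converse for general linear inequalities that follow from submodularity. Given any $e^{o(n^2)}$ of them that use principal minors of order at most $m$, there is an eigenbasis in which none beats our guarantee for Ky Fan's inequality of the same order by more than a factor $e^{o(n)}$. We deduce the exact exponential rate of the worst-case error when the condition number and the fraction of conditioned indices are fixed and $k=o(n)$. This rate generalizes Specht's ratio.
\end{abstract}

\section{Introduction}
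The logarithm of a principal minor of a positive definite matrix $K$ is a submodular function of its index set. Every linear inequality for submodular functions therefore gives a determinantal inequality. The inequalities of Hadamard, Sz\'asz, and Fischer arise in this way~\cite{DCT,Han}, as do their fractional versions~\cite{MT}. Ky Fan~\cite{Fan} improved Hadamard's bound by first conditioning on a set $Q$ of indices. Jakhar \emph{et al.}~\cite{JKCP} did the same for Sz\'asz's and Fischer's bounds and determined when the improvement is strict.

There are two natural ways to improve these results further. One can optimize over $Q$, and one can look for better submodular inequalities that use minors of the same order. We measure both against the hardest matrix with a prescribed spectrum.

For Hadamard's inequality this worst case is classical. The bound is at most $(\tr K/n)^n$, with equality when the diagonal is constant, and Specht's reverse arithmetic--geometric mean inequality~\cite{Specht} gives its error in terms of the condition number. With conditioning, the closest results we know concern volume sampling~\cite{DRVW,GS}. They bound the trace of a Schur complement by elementary symmetric polynomials of the eigenvalues, and the tightness of that bound for a given spectrum is posed in~\cite[Problem~4.7]{Simons}. Applied directly to our question, they lose a factor $\binom nq$ (Remark~\ref{rem:volume}). Ky Fan's bound is also the determinant of the ``partial Cholesky plus diagonal'' approximation of $K$. Kaminetz and Webber~\cite{KW} study such approximations through a determinantal error measure, and note that the guarantees for sampled pivots concern other functionals. Finally, Hall and Johnson~\cite{HJ} and Boege and Bouthat~\cite{BB} study bounded ratios of principal minors without a spectral constraint, including inequalities that do not follow from submodularity.

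This paper contributes the following.
\begin{itemize}
\item For set functions, we bound the best conditional Han bound from above (Theorem~\ref{thm:gibbs}). We also give a lower bound that applies to every submodular inequality of a given order (Theorem~\ref{thm:trunc}).
\item We show that the best conditional Sz\'asz bound is never worse than the bound from Newton's inequalities. When $q\ge1$ and $\sqrt q\ln n\ll k\le(n-q)/2$, every spectrum has an eigenbasis in which the two agree up to a factor $e^{o(n)}$ (Theorem~\ref{thm:spectrum}).
\item For bounded condition number, we show that Ky Fan's inequality with the best $Q$ is worst-case optimal, up to a factor $e^{o(n)}$, among all families of $e^{o(n^2)}$ submodular inequalities of the same order (Theorem~\ref{thm:all}). We compute its exact error exponent when $q/n\to\alpha\in(0,1)$ (Theorem~\ref{thm:rate}).
\end{itemize}

\section{Preliminaries}
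\textit{Notation}: We follow~\cite{JKCP} in writing $[1:n]=\{1,\dots,n\}$, $|K|$ for a determinant, $K(S,T)$ for a submatrix, and $K(S)=K(S,S)$. Matrices are real and $\|\cdot\|_F$ is the Frobenius norm. For a set function, $f(S\mid T)=f(S\cup T)-f(T)$. For $x\in\mathbb R^n$, $x(S)=\sum_{i\in S}x_i$. We write $\avg$ for a uniform average, $D(\cdot\|\cdot)$ for relative entropy in nats, and $u_j$ for the uniform law on $j$-subsets of $[1:n]$. Throughout, $0\le q<n$, $p=n-q$, and $1\le k\le p$.

\begin{definition}
A function $f:2^{[1:n]}\to\mathbb R$ is submodular if, for each $i$, $f(\{i\}\mid A)$ is nonincreasing in $A\not\ni i$. A \emph{submodular bound of order $m$} is a functional $\ell(f)=\sum_{|S|\le m}c_Sf(S)$, with arbitrary real coefficients, such that $f([1:n])\le\ell(f)$ for every submodular $f$ with $f(\emptyset)=0$.
\end{definition}

For positive definite $K$, the function $f_K(S)=\ln|K(S)|$ is submodular, with $f_K(\emptyset)=0$. For $|Q|=q$, put
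\begin{align}
b_k(f,Q)=\frac pk\avg_{T\supseteq Q,\ |T|=q+k}f(T)-\Big(\frac pk-1\Big)f(Q).\label{eq:b}
\end{align}
Its determinantal form is
\begin{align}
B_k(K,Q)=e^{b_k(f_K,Q)}=|K(Q)|\bigg(\prod_{S\subseteq Q^{\mathrm c},\ |S|=k}\frac{|K(S\cup Q)|}{|K(Q)|}\bigg)^{1/\binom{p-1}{k-1}}.
\end{align}

\begin{theorem}[{\cite[Theorems~4 and~6]{JKCP}, \cite{Han}}]\label{thm:known}
The functional $b_k(\cdot,Q)$ is a submodular bound of order $q+k$. For positive definite $K$, we have $|K|\le B_k(K,Q)\le B_k(K,\emptyset)$, and $B_k(K,Q)$ is nonincreasing in $k$.
\end{theorem}

Here $B_k(K,\emptyset)$ is Sz\'asz's bound and $B_1(K,Q)$ is Ky Fan's. For $\lambda\in(0,\infty)^n$, let $\Orb(\lambda)$ be the set of symmetric matrices with eigenvalues $\lambda$. We study
\begin{align}
W_{q,k}(\lambda)=\max_{K\in\Orb(\lambda)}\ \min_{|Q|=q}B_k(K,Q).
\end{align}
For every $K\in\Orb(\lambda)$, the elementary symmetric means of $\lambda$ satisfy
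\begin{align}
E_j:=\avg_{|I|=j}\prod_{i\in I}\lambda_i=\avg_{|S|=j}|K(S)|.\label{eq:means}
\end{align}
Newton's inequalities~\cite{HLP} say that $\ln E_j$ is concave in $j$. Extending its secant through $q$ and $q+k$ to $j=n$ gives
\begin{align}
|K|=E_n\le N_{q,k}(\lambda):=E_q\Big(\frac{E_{q+k}}{E_q}\Big)^{p/k}.
\end{align}
By concavity, $N_{q,k}$ does not increase when either endpoint, $q$ or $q+k$, moves to the right.

We use two further known results. The first follows by iterating Lemma~11 of Cryan, Guo, and Mousa for the uniform matroid.

\begin{lemma}[\cite{CGM}]\label{lem:contract}
Let $R$ be a random $r$-subset of $[1:n]$ with law $\rho$, where $r\ge1$. For $0\le j\le r$, let $\rho'$ be the law of a uniformly chosen $j$-subset of $R$. Then $D(\rho'\|u_j)\le\frac jrD(\rho\|u_r)$.
\end{lemma}

Call $K=U^{\mathsf T}\operatorname{diag}(\lambda)U$ \emph{uniform} on $\Orb(\lambda)$ if $U$ is Haar distributed on the orthogonal group. Restricting $U$ to $SO(n)$ gives the same law, since negating a row of $U$ does not change $K$. If $\lambda\in[1,\kappa]^n$, the map $U\mapsto K$ is $2\kappa$-Lipschitz. Concentration on $SO(n)$ thus gives the first assertion below, and the Bobkov--G\"otze theorem turns it into the second.

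\begin{lemma}[{\cite[Chapter~5]{Meckes}, \cite{BG}}]\label{lem:conc}
There is an absolute constant $C$ with the following property. Let $\lambda\in[1,\kappa]^n$ and let $K$ be uniform on $\Orb(\lambda)$. For every $\phi:\Orb(\lambda)\to\mathbb R$ that is $1$-Lipschitz in $\|\cdot\|_F$,
\[
\ln\E\, e^{t(\phi(K)-\E\phi(K))}\le C\kappa^2t^2/n\qquad(t\in\mathbb R).
\]
If $K'$ has the law of $K$ conditioned on an event of probability at least $e^{-L}$, then $K$ and $K'$ can be coupled so that $\E\|K'-K\|_F\le2\kappa\sqrt{CL/n}$.
\end{lemma}

\section{Limits of Conditioning for Submodular Functions}
We want to compare \eqref{eq:b} with averages of $e^f$, because by \eqref{eq:means} these depend only on the spectrum when $f=f_K$. Jensen's inequality handles the first term of \eqref{eq:b}, but goes the wrong way for the second. The remedy is to draw $Q$ from a Gibbs distribution. The entropy terms this creates cancel by Lemma~\ref{lem:contract}.

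\begin{theorem}\label{thm:gibbs}
Let $f:2^{[1:n]}\to\mathbb R$ be arbitrary, and put $a_j=\ln\avg_{|S|=j}e^{f(S)}$. If a $q$-subset $Q$ is drawn with probability proportional to $e^{f(Q)}$, then
\begin{align}
\E\, b_k(f,Q)\le a_q+\frac pk(a_{q+k}-a_q).
\end{align}
\end{theorem}

Appendix~\ref{app:gibbs} contains the proof. In the other direction, a bound of order $m$ cannot distinguish $f$ from any submodular function that agrees with it on sets of size at most $m$. We construct such a function by the classical device of truncating a polymatroid~\cite{Lovasz}.

\begin{theorem}\label{thm:trunc}
Let $f$ be submodular with $f(\emptyset)=0$, and let $1\le m<M\le n$. Suppose that $x\in\mathbb R^n$ and $c_-,c_+\in\mathbb R$ satisfy
\begin{enumerate}
\item[(i)] $x_i\le f(\{i\}\mid A)$ whenever $i\notin A$ and $|A|=M-1$;
\item[(ii)] $c_-\le f(S)-x(S)\le c_+$ whenever $|S|=m$.
\end{enumerate}
Then every submodular bound $\ell$ of order $m$ satisfies
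\begin{align}
\ell(f)\ge x([1:n])+c_+-\frac{n-m}{M-m}(c_+-c_-).
\end{align}
\end{theorem}

The proof, in Appendix~\ref{app:trunc}, needs no control on the signs or sizes of the coefficients of $\ell$.

\section{Limits of Conditioning for Matrix Determinants}
Our first matrix result places no restriction on the positive eigenvalues.

\begin{theorem}\label{thm:spectrum}
Let $\lambda\in(0,\infty)^n$.
\begin{enumerate}
\item[(i)] Every $K\in\Orb(\lambda)$ satisfies
\begin{align}
|K|\le\min_{|Q|=q}B_k(K,Q)\le N_{q,k}(\lambda).\label{eq:upper}
\end{align}
\item[(ii)] If $q\ge1$ and $\sqrt q\le k\le p/2$, then
\begin{align}
(3n)^{-20n\sqrt q/k}\,N_{q,k}(\lambda)\le W_{q,k}(\lambda)\le N_{q,k}(\lambda).
\end{align}
\item[(iii)] If $q\ge1$ and $s$ is an integer with $\max(k,\sqrt q)\le s\le p/2$, then
\begin{align}
W_{q,k}(\lambda)\ge(3n)^{-20n\sqrt q/s}\,N_{q+s,k}(\lambda).
\end{align}
\end{enumerate}
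\end{theorem}

\begin{remark}
In (ii), the ratio $(W_{q,k}/N_{q,k})^{1/n}$ tends to $1$ uniformly over all spectra whenever $k/(\sqrt q\ln n)\to\infty$. Part (iii) covers small $k$, including Ky Fan's inequality, at the price of a shift in $q$. The second inequality in \eqref{eq:upper} is an equality for equicorrelation matrices, because their principal minors depend only on the order.
\end{remark}

\begin{remark}\label{rem:volume}
For $f=f_K$, the law of $Q$ in Theorem~\ref{thm:gibbs} is volume sampling. Under this law, the average diagonal entry of the Schur complement of $K(Q)$ has expectation $E_{q+1}/E_q$~\cite{DRVW,GS}. However, the law favors large values of the remaining factor $|K(Q)|$ in $B_1(K,Q)$. Bounding that factor by $\binom nqE_q$ gives only $W_{q,1}\le\binom nqN_{q,1}$. Theorem~\ref{thm:spectrum} removes the binomial coefficient, which is exponential in $n$ when $q/n\to\alpha\in(0,1)$.
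\end{remark}

Theorem~\ref{thm:spectrum} is proved in Appendix~\ref{app:spectrum}. A uniformly random conditioning set, as used in correlation rounding~\cite{RT}, does not achieve \eqref{eq:upper} on average.

\begin{example}
Take $q=k=1$ and
\[
K=\begin{pmatrix}10&9&0\\9&10&0\\0&0&1\end{pmatrix}.
\]
Then $|K|=19$, $E_1=7$, $E_2=13$, and $N_{1,1}=169/7\approx24.14$. The three Ky Fan bounds are $19$, $19$, and $100$. Their geometric mean is about $33.05$. With the weights $(10,10,1)/21$ of Theorem~\ref{thm:gibbs}, it is about $20.56$.
\end{example}

By \eqref{eq:upper}, Ky Fan's inequality achieves $N_{m-1,1}$ using minors of order at most $m$. We next ask whether other submodular inequalities can guarantee more.

\begin{theorem}\label{thm:all}
Fix $\kappa>1$. Let $\lambda\in[1,\kappa]^n$ and $1\le m\le n$.
\begin{enumerate}
\item[(i)] For every nonempty finite family $\mathcal L$ of submodular bounds of order $m$, there is $K\in\Orb(\lambda)$ such that
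\begin{align}
\min_{\ell\in\mathcal L}\ell(f_K)\ge\ln N_{m-1,1}(\lambda)-C_\kappa\, n\Big(\frac{1+\ln|\mathcal L|}{n^2}\Big)^{1/8},
\end{align}
where $C_\kappa$ depends only on $\kappa$.
\item[(ii)] If $m=o(n)$, there is $K\in\Orb(\lambda)$ such that $\ell(f_K)\ge\ln N_{m-1,1}(\lambda)-o(n)$ for \emph{all} submodular bounds $\ell$ of order $m$. The error term is uniform in $\lambda$ and $\ell$.
\end{enumerate}
\end{theorem}

\begin{remark}
The error in (i) is $o(n)$ when $|\mathcal L|=e^{o(n^2)}$. Such a family can contain all conditional Sz\'asz and Fischer bounds of~\cite{JKCP} of order at most $m$, together with all $n!$ relabelings of any $e^{o(n^2)}$ other submodular bounds of that order. The best member may be chosen after seeing $K$. Even so, its worst-case value improves on that of Ky Fan's inequality by at most a factor $e^{o(n)}$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:all} does not cover determinantal inequalities that fail for general submodular functions. We also do not know whether the restriction on $|\mathcal L|$ is needed when $m$ is proportional to $n$.
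\end{remark}

The proof is in Appendix~\ref{app:all}. Combining the two directions gives the exact worst-case exponent.

\begin{theorem}\label{thm:rate}
Fix $\kappa>1$ and $0<\alpha<1$. Let $n\to\infty$ with $q/n\to\alpha$ and $k=o(n)$. Uniformly in $\lambda\in[1,\kappa]^n$,
\begin{align}
W_{q,k}(\lambda)=e^{o(n)}\prod_{i=1}^n\big(\alpha\lambda_i+(1-\alpha)v\big),\label{eq:formula}
\end{align}
where $v\in[1,\kappa]$ is the unique positive solution of
\begin{align}
\frac1n\sum_{i=1}^n\frac{\lambda_i}{\alpha\lambda_i+(1-\alpha)v}=1.\label{eq:v}
\end{align}
The maximum of $\min_{|Q|=q}B_k(K,Q)/|K|$ over positive definite matrices of condition number at most $\kappa$ is $e^{\gamma(\alpha,\kappa)n+o(n)}$, where
\begin{align}
\gamma(\alpha,\kappa)&=\max_{1\le v\le\kappa}\Big\{(1-\theta_v)\ln\big(\alpha+(1-\alpha)v\big)+\theta_v\ln\Big(\alpha+(1-\alpha)\frac v\kappa\Big)\Big\},\label{eq:gamma}\\
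\theta_v&=\frac{(v-1)(\alpha\kappa+(1-\alpha)v)}{(\kappa-1)v}.\notag
\end{align}
\end{theorem}

Appendix~\ref{app:rate} gives the proof. At $\alpha=0$, the maximum in \eqref{eq:gamma} occurs at $v=(\kappa-1)/\ln\kappa$, and $e^{\gamma(0,\kappa)}$ is Specht's ratio~\cite{Specht}.

\begin{example}
For $\kappa=10$, numerical evaluation gives $e^{\gamma(0,10)}\approx1.857$ and $e^{\gamma(1/2,10)}\approx1.193$. Thus Hadamard's bound can exceed $|K|$ by a factor of about $1.857$ per dimension. Conditioning on the best half of the indices lowers this to about $1.193$. By Theorem~\ref{thm:all}, no family of $e^{o(n^2)}$ submodular bounds of order $\lfloor n/2\rfloor$ achieves a smaller asymptotic factor.
\end{example}

\appendices

\section{Proof of Theorem~\ref{thm:gibbs}}\label{app:gibbs}
Put $m=q+k$. Let $\mu_j(S)=u_j(S)e^{f(S)-a_j}$, a probability law on $j$-subsets. Draw $Q\sim\mu_q$, let $T$ be a uniformly chosen $m$-set containing $Q$, and let $\nu$ be the law of $T$. Since $f=a_j+\ln(\mu_j/u_j)$ on $j$-sets,
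\[
\E f(Q)=a_q+D(\mu_q\|u_q),\qquad
\E f(T)=a_m+D(\nu\|u_m)-D(\nu\|\mu_m)\le a_m+D(\nu\|u_m).
\]
The set $T^{\mathrm c}$ is a uniformly chosen $(p-k)$-subset of the $p$-set $Q^{\mathrm c}$. Lemma~\ref{lem:contract} therefore gives $D(\nu\|u_m)\le\frac{p-k}pD(\mu_q\|u_q)$. By \eqref{eq:b},
\[
\E\, b_k(f,Q)\le\frac pk\Big(a_m+\frac{p-k}pD(\mu_q\|u_q)\Big)-\frac{p-k}k\big(a_q+D(\mu_q\|u_q)\big).
\]
The relative entropies cancel, leaving $a_q+\frac pk(a_m-a_q)$. \qed

\section{Proof of Theorem~\ref{thm:trunc}}\label{app:trunc}
Define
\[
\eta=\frac{c_+-c_-}{M-m}\ge0,\qquad c=c_++\eta m,\qquad F(S)=f(S)-x(S)+\eta|S|.
\]
The function $F$ is submodular. By (i) and submodularity, $F(\{i\}\mid A)\ge\eta$ whenever $i\notin A$ and $|A|<M$. With (ii), this gives $F(S)\le c$ for $|S|\le m$. It also gives $F(S)\ge c_-+\eta m+\eta(M-m)=c$ for $|S|=M$.

Set $G(S)=\min\{F(S),c\}$ for $|S|\le M$, and $G(S)=c$ for $|S|>M$. For $i\notin A$,
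\[
G(\{i\}\mid A)=
\begin{cases}
\min\big\{F(\{i\}\mid A),\ \max\{c-F(A),0\}\big\},&|A|<M,\\
0,&|A|\ge M.
\end{cases}
\]
On sets with $|A|<M$, both arguments of the minimum are nonnegative and nonincreasing in $A$. Hence $G$ is submodular, and so is $g(S)=G(S)+x(S)-\eta|S|$. Since $g=f$ on sets of size at most $m$,
\[
\ell(f)=\ell(g)\ge g([1:n])=x([1:n])+c_+-\eta(n-m).
\]
This is the claimed bound. \qed

\section{Proof of Theorem~\ref{thm:spectrum}}\label{app:spectrum}
For $f=f_K$, \eqref{eq:means} gives $a_j=\ln E_j$, so (i) follows from Theorems~\ref{thm:known} and~\ref{thm:gibbs}. Part (iii) follows from (ii), because $W_{q,k}\ge W_{q,s}$ and $N_{q,s}\ge N_{q+s,k}$. It remains to prove the lower bound in (ii).

\emph{Step 1: Removing the spectrum.}
Let $K=U^{\mathsf T}\operatorname{diag}(\lambda)U$ with $U$ Haar distributed. For $|T|=j$, the Cauchy--Binet formula gives
\begin{align}
\frac{|K(T)|}{E_j}=\sum_{|I|=j}\omega_IY_{I,T},\qquad
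\omega_I=\frac{\prod_{i\in I}\lambda_i}{\binom njE_j},\qquad
Y_{I,T}=\binom nj\big(\det U(I,T)\big)^2.\label{eq:mixture}
\end{align}
The weights $\omega_I$ are positive and sum to $1$.

Fix $I$, and let $G$ be a $j\times n$ matrix of independent standard Gaussians. The matrix $(GG^{\mathsf T})^{-1/2}G$ is distributed as the rows of $U$ indexed by $I$, and is independent of $GG^{\mathsf T}$. Let $G_T$ consist of the columns in $T$, and put $R_T=(\det G_T)^2/j!$. Then, jointly in $T$,
\begin{align}
(R_T)_T\overset{d}{=}(V\,Y_{I,T})_T,\label{eq:gauss}
\end{align}
where $V$ is independent of $U$ and distributed as $|GG^{\mathsf T}|/(j!\binom nj)$. We have $\E R_T=\E V=1$. Hence $\E Y_{I,T}=1$, and $\E V^u\ge1$ for $u\le0$ and for $u\ge1$.

We will also use the following bound for a chi-square variable with $i$ degrees of freedom:
\begin{align}
\ln\E(\chi_i^2/i)^u\le\frac{4|u|(|u|+1)}i\qquad(u\ge-i/4).\label{eq:chi}
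\end{align}
To see this, put $a=i/2$ and $\psi=(\ln\Gamma)'$. The left side equals $\ln\Gamma(a+u)-\ln\Gamma(a)-u\ln a$, which is at most $u(\psi(a+u)-\ln a)$ by convexity. Now use $|\psi(y)-\ln y|\le1/y$ and $\min(a,a+u)\ge i/4$.

\emph{Step 2: Exponential moments.}
Set
\[
m=q+k,\qquad d=\big\lceil\sqrt{\min(q,p/4)}\,\big\rceil,\qquad t=d/4,\qquad \tau=\ln(3n)\ge\sum_{i=1}^n\frac1i.
\]
The hypotheses imply $d\le k$ and $d(d-1)\le p/2\le p-k$. For a fixed $q$-set $Q$, define
\[
X_Q=\ln\frac{|K(Q)|}{E_q},\qquad
\overline X_Q=\avg_{T\supseteq Q,\ |T|=m}\ln\frac{|K(T)|}{E_m}.
\]
We claim that
\begin{align}
\E e^{tX_Q}\le e^{4t(t+1)\tau},\qquad \E e^{-t\overline X_Q}\le e^{4t(t+1)\tau}.\label{eq:mgf}
\end{align}
If $t\le1$, the first expectation is at most $1$ by Jensen's inequality. If $t>1$, convexity, \eqref{eq:mixture}, and \eqref{eq:gauss} bound it by $\E R_Q^t$. By Gram--Schmidt, $R_Q$ is a product of independent variables $\chi_i^2/i$ for $1\le i\le q$, so \eqref{eq:chi} gives the first claim.

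For the second claim, we group the sets $T$ into families with a common core. Call $(C,P_1,\dots,P_d)$ a \emph{configuration} if these subsets of $[1:n]$ are pairwise disjoint, $Q\subseteq C$, $|C|=m-d$, and $|P_a|=d$ for each $a$. Configurations exist because $d\le k$ and $m-d+d^2\le n$. In a uniformly random configuration, each $T_a=C\cup P_a$ is a uniform $m$-set containing $Q$. Concavity of the logarithm in \eqref{eq:mixture} thus gives
\[
\overline X_Q\ge\sum_{|I|=m}\omega_I\ \avg_{\text{configurations}}\ \frac1d\sum_{a=1}^d\ln Y_{I,T_a}.
\]
The law of the inner sum depends neither on $I$ nor on the configuration. Fix one of each. Convexity of the exponential, followed by \eqref{eq:gauss} and $\E V^{-t}\ge1$, gives
\[
\E e^{-t\overline X_Q}\le\E\prod_{a=1}^dY_{I,T_a}^{-1/4}\le\E\prod_{a=1}^dR_{T_a}^{-1/4}.
\]
Orthogonalize the columns of $G$ in $C$ first. Given these columns, the projections of the blocks $G_{P_a}$ onto their $d$-dimensional orthogonal complement are independent standard Gaussian matrices. Hence, jointly in $a$,
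\[
R_{T_a}\overset d=\prod_{i=d+1}^m\frac{\chi_i^2}i\ \prod_{i=1}^d\frac{\chi_{i,a}^2}i,
\]
where all the chi-square variables are independent and the first product is common to all $a$. In $\prod_aR_{T_a}^{-1/4}$, each common factor has exponent $-t\ge-i/4$, and each other factor has exponent $-1/4\ge-i/4$. By \eqref{eq:chi} and $t\ge1/4$,
\[
\ln\E\prod_{a=1}^dR_{T_a}^{-1/4}\le\sum_{i=d+1}^m\frac{4t(t+1)}i+\sum_{i=1}^d\frac{5t}i\le4t(t+1)\tau.
\]
This proves \eqref{eq:mgf}.

\emph{Step 3: All conditioning sets at once.}
Put $\delta=4(t+1)\tau+q\tau/t$. By Markov's inequality, each of the events $X_Q>\delta$ and $\overline X_Q<-\delta$ has probability at most $(3n)^{-q}$. Since $2\binom nq(3n)^{-q}<1$, some $K\in\Orb(\lambda)$ avoids both events for every $Q$. For this $K$ and all $Q$,
\[
\ln\frac{B_k(K,Q)}{N_{q,k}}=\frac pk\overline X_Q-\Big(\frac pk-1\Big)X_Q\ge-\frac{2p\delta}k
=-\frac{2\tau}k\Big(p(d+4)+\frac{4pq}d\Big).
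\]
Finally, $d+4\le6\sqrt q$ and $pq/d\le\max(p\sqrt q,\,2q\sqrt p)\le n\sqrt q$. The right side is therefore at least $-20n\sqrt q\,\tau/k$. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
Implied constants in this appendix depend only on $\kappa$.

\emph{Step 1: The effect of one more conditioned index.}
Put $r_j=E_{j+1}/E_j\ge1$. For $1\le q<n$, we claim that
\begin{align}
0\le r_{q-1}-r_q\le\frac\kappa{n-q},\qquad N_{q,1}\le N_{q-1,1}\le e^\kappa N_{q,1}.\label{eq:step}
\end{align}
Differentiate $\prod_i(1+\lambda_it)=\sum_j\binom njE_jt^j$ exactly $q-1$ times. By Rolle's theorem, the result is a multiple of $\prod_{i=1}^{p+1}(1+\nu_it)$ with $\nu_i\in[1,\kappa]$. Comparing coefficients, the first two elementary symmetric means of the $\nu_i$ are $r_{q-1}$ and $r_{q-1}r_q$. Therefore
\[
r_{q-1}(r_{q-1}-r_q)=\frac{\avg_i\nu_i^2-(\avg_i\nu_i)^2}p\in\Big[0,\frac{\kappa r_{q-1}}p\Big].
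\]
This proves the first claim. The second follows from $N_{q-1,1}/N_{q,1}=(r_{q-1}/r_q)^p$.

\emph{Step 2: Expected log-minors.}
Let $K$ be uniform on $\Orb(\lambda)$, and put $h_j=\E f_K(S)$ for $|S|=j$. By submodularity, $h_j$ is concave in $j$. Schur complements of principal submatrices of $K$ have eigenvalues in $[1,\kappa]$, so $0\le h_j-h_{j-1}\le\ln\kappa$.

On the convex set of matrices $K\succeq I$, the gradient of $f_K(S)$ has norm $\|K(S)^{-1}\|_F\le\sqrt n$. Thus $f_K(S)$ is $\sqrt n$-Lipschitz. Since $\E e^{f_K(S)}=E_j$, Jensen's inequality and Lemma~\ref{lem:conc} give $0\le\ln E_j-h_j=O(1)$.

Let $w\ge1$ be an integer with $m+2w<n$, and set
\[
M=m+w,\qquad y=h_M-h_{M-1}.
\]
Then $y\ge(h_{M+w}-h_M)/w\ge0$ and $h_m\ge h_M-w\ln\kappa$. It follows that
\begin{align}
h_m+(n-m)y&\ge h_M+\frac{n-M}w(h_{M+w}-h_M)-O(w)\notag\\
&\ge\ln N_{M,w}-O(w+n/w)\notag\\
&\ge\ln N_{m-1,1}-O(w+n/w).\label{eq:profile}
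\end{align}
The last line uses $N_{M,w}\ge N_{M+w,1}\ge e^{-\kappa(2w+1)}N_{m-1,1}$, by \eqref{eq:step}.

\emph{Step 3: Stability of conditional variances.}
Fix any deterministic sets $A_i\subseteq[1:n]\setminus\{i\}$, for $i\in[1:n]$. Put $v_i=e^{f_K(\{i\}\mid A_i)}\in[1,\kappa]$. Let $z_i\in\mathbb R^n$ equal $1$ at $i$, equal $-K(A_i)^{-1}K(A_i,\{i\})$ on $A_i$, and vanish elsewhere. Then $Kz_i$ vanishes on $A_i$ and equals $v_i$ at $i$. In particular, $\|z_i\|^2\le z_i^{\mathsf T}Kz_i=v_i\le\kappa$.

Use primes for the same quantities at another matrix $K'\in\Orb(\lambda)$, and put $\Delta=K'-K$. Then
\begin{align}
v_i'-v_i=(z_i')^{\mathsf T}\Delta z_i,\qquad \|z_i'-z_i\|\le\sqrt\kappa\,\|\Delta\|_F.\label{eq:regress}
\end{align}
The identity holds because $(z_i')^{\mathsf T}K'z_i=v_i'$ and $(z_i')^{\mathsf T}Kz_i=v_i$. For the inequality, note that $z_i'-z_i$ is supported on $A_i$, that $K'(z_i'-z_i)=-\Delta z_i$ on $A_i$, and that $K'(A_i)\succeq I$.

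By \eqref{eq:regress}, $\langle z_i,z_j\rangle$ is a $2\kappa$-Lipschitz function of $K$. For a diagonal sign matrix $J$, the map $K\mapsto JKJ$ preserves the uniform law and sends $z_i$ to $J_{ii}Jz_i$. It therefore multiplies $\langle z_i,z_j\rangle$ by $J_{ii}J_{jj}$. Hence $\E\langle z_i,z_j\rangle=0$ for $i\ne j$, and Lemma~\ref{lem:conc} gives $\E\langle z_i,z_j\rangle^2=O(1/n)$. The matrix $Z$ with columns $z_i$ thus satisfies $\E\|Z^{\mathsf T}Z\|_F^2=O(n)$.

Since $v_i,v_i'\ge1$, \eqref{eq:regress} gives $\sum_i|\ln v_i'-\ln v_i|\le\sqrt{\kappa n}\,\|\Delta Z\|_F$. The operator norm of $\Delta$ is at most $\kappa$, so
\[
\|\Delta Z\|_F^2=\tr(\Delta^2ZZ^{\mathsf T})\le\kappa\|\Delta\|_F\|Z^{\mathsf T}Z\|_F.
\]
By Cauchy--Schwarz, any coupling of the uniform matrix $K$ with a random $K'\in\Orb(\lambda)$ satisfies
\begin{align}
\E\sum_{i=1}^n|\ln v_i'-\ln v_i|=O\Big(n^{3/4}\big(\E\|\Delta\|_F\big)^{1/2}\Big).\label{eq:stable}
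\end{align}

\emph{Step 4: Proof of (i).}
Put $L=1+\ln|\mathcal L|$, $\varepsilon=(L/n^2)^{1/8}\ge n^{-1/4}$, and $w=\lceil\varepsilon n\rceil$. Then $w+n/w=O(\varepsilon n)$. If $m+2w\ge n$, any $K\in\Orb(\lambda)$ works, because \eqref{eq:step} gives
\[
\ell(f_K)\ge\ln|K|=\ln N_{n-1,1}\ge\ln N_{m-1,1}-2\kappa w.
\]
So assume $m+2w<n$, which forces $\varepsilon<1$. Take $M$ and $y$ as in Step~2.

Let $\beta=\max_{K\in\Orb(\lambda)}\min_{\ell\in\mathcal L}\ell(f_K)$. The events $\{\ell(f_K)\le\beta\}$, for $\ell\in\mathcal L$, cover $\Orb(\lambda)$. Fix an $\ell$ whose event has probability at least $e^{-L}$, and let $K'$ have the uniform law conditioned on that event. The deterministic function $\bar f=\E f_{K'}$ is submodular, vanishes at $\emptyset$, and satisfies $\ell(\bar f)\le\beta$ by linearity.

By Lemma~\ref{lem:conc}, we can couple $K$ and $K'$ so that $\E\|\Delta\|_F=O(\varepsilon^4\sqrt n)$. The Lipschitz bound in Step~2 gives
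\begin{align}
|\bar f(S)-h_m|=O(\varepsilon^4n)\qquad(|S|=m).\label{eq:level}
\end{align}
For each $i$, choose a set $A_i\not\ni i$ of size $M-1$ that minimizes $\bar f(\{i\}\mid A_i)$, and call the minimum $x_i$. These sets are deterministic, with $\E\ln v_i'=x_i$ and $\E\ln v_i=y$. By \eqref{eq:stable},
\begin{align}
\sum_{i=1}^n|x_i-y|=O(\varepsilon^2n).\label{eq:marginal}
\end{align}
By \eqref{eq:level} and \eqref{eq:marginal}, Theorem~\ref{thm:trunc} applies to $\bar f$ with $c_\pm=h_m-my\pm C'\varepsilon^2n$, for a constant $C'$ depending only on $\kappa$. Since $(n-m)/w\le1/\varepsilon$, it yields
\[
\beta\ge\ell(\bar f)\ge h_m+(n-m)y-O(\varepsilon n).
\]
Together with \eqref{eq:profile}, this proves (i).

\emph{Step 5: Proof of (ii).}
Take $w=\max(m,\lceil\sqrt n\rceil)$ in Step~2, so that $M=o(n)$ and $w+n/w=o(n)$. There are $e^{o(n)}$ pairs $(i,A)$ with $i\notin A$ and $|A|<M$. By \eqref{eq:regress}, each $f_K(\{i\}\mid A)$ is $\kappa$-Lipschitz. Lemma~\ref{lem:conc} and a union bound give a number $\xi=o(1)$, independent of $\lambda$, and a matrix $K$ at which all these quantities are within $\xi$ of their means.

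By the chain rule, $|f_K(S)-h_m|\le m\xi$ for $|S|=m$. Apply Theorem~\ref{thm:trunc} to $f_K$ with $x_i=y-\xi$ and $c_\pm=h_m-m(y-\xi)\pm m\xi$. Since $w\ge m$, every submodular bound of order $m$ satisfies
\[
\ell(f_K)\ge h_m+(n-m)y-3n\xi.
\]
Now \eqref{eq:profile} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
All error terms below are uniform in $\lambda\in[1,\kappa]^n$. Apply Theorem~\ref{thm:all}(i) to the $\binom nq$ bounds $b_k(\cdot,Q)$, which have order $q+k$. With Theorem~\ref{thm:spectrum}(i), this gives
\[
e^{-o(n)}N_{q+k-1,1}\le W_{q,k}\le N_{q,k}\le N_{q,1}.
\]
By \eqref{eq:step}, $W_{q,k}=e^{o(n)}N_{j,1}$ for any $j=\alpha n+o(n)$. We evaluate $N_{j,1}$ at one such $j$.

The left side of \eqref{eq:v} is strictly decreasing in $v$, is at least $1$ at $v=1$, and is at most $1$ at $v=\kappa$. So the solution exists and is unique. Put $\sigma=(1-\alpha)v/\alpha$, and let $H$ be a sum of independent Bernoulli variables with means $\lambda_i/(\lambda_i+\sigma)$. Then $\E H=\alpha n$ and
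\begin{align}
\Pr(H=j)=\frac{\binom njE_j\,\sigma^{n-j}}{\prod_i(\lambda_i+\sigma)}.\label{eq:bernoulli}
\end{align}
Let $j$ be a mode of $H$. Its probability is at least $1/(n+1)$, so $j=\alpha n+O(\sqrt{n\ln n})$ by Hoeffding's inequality. Stirling's formula in \eqref{eq:bernoulli} gives
\[
\ln E_j=\sum_{i=1}^n\ln\big(\alpha\lambda_i+(1-\alpha)v\big)-(1-\alpha)n\ln v+o(n).
\]
Comparing \eqref{eq:bernoulli} at $j$ and $j\pm1$ gives
\[
r_j\le\frac{\sigma(j+1)}{n-j}=v+o(1),\qquad r_{j-1}\ge\frac{\sigma j}{n-j+1}=v+o(1).
\]
Hence $r_j=v+o(1)$ by \eqref{eq:step}. Substituting in $N_{j,1}=E_jr_j^{\,n-j}$ proves \eqref{eq:formula}.

The ratio $B_k(K,Q)/|K|$ is invariant under scaling of $K$, so it remains to maximize over $\lambda\in[1,\kappa]^n$. Put $\zeta_i=\lambda_i/(\alpha\lambda_i+(1-\alpha)v)$. By \eqref{eq:formula},
\[
\frac1n\ln\frac{W_{q,k}(\lambda)}{\prod_i\lambda_i}=-\avg_i\ln\zeta_i+o(1).
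\]
The $\zeta_i$ have mean $1$ and lie between
\[
\zeta_-=\frac1{\alpha+(1-\alpha)v}\qquad\text{and}\qquad\zeta_+=\frac\kappa{\alpha\kappa+(1-\alpha)v}.
\]
A direct calculation gives $(1-\zeta_-)/(\zeta_+-\zeta_-)=\theta_v$. Bounding the convex function $-\ln$ by its chord yields
\[
-\avg_i\ln\zeta_i\le-(1-\theta_v)\ln\zeta_--\theta_v\ln\zeta_+\le\gamma(\alpha,\kappa).
\]
Conversely, let $v^*$ attain the maximum in \eqref{eq:gamma}. Take $\lfloor\theta_{v^*}n\rfloor$ eigenvalues equal to $\kappa$ and the rest equal to $1$. The left side of \eqref{eq:v} converges uniformly on $[1,\kappa]$ to a strictly decreasing function that equals $1$ at $v^*$. The solutions of \eqref{eq:v} therefore converge to $v^*$, and $-\avg_i\ln\zeta_i\to\gamma(\alpha,\kappa)$. \qed

\end{document}
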